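# HOW MANY ORDER STATISTICS ARE NEEDED TO ESTIMATE THE RECIPROCAL OF THE DENSITY QUANTILE FUNCTION AT A POINT?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Estimators of the reciprocal of the density at the $p$th quantile are considered which use only $m$ of the $n$ order statistics, possibly chosen sequentially. The quantile function is assumed analytic in a given disc about $p$, with given bounds on its derivative there and on the second moment. The order of the minimax relative mean square error is found for all $2\le m\le n$. When $m/\log n\to c>0$, the exact constant is found as well: the efficiency relative to the whole sample is $(\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2cj^2})^2$. The corresponding results are obtained when, as in Babu's estimator, only ranks at least $np$ are used. Linear combinations of order statistics with non-random ranks and weights attain all the bounds.

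*AMS Subject Classification:* 62G05, 62G20, 62G30, 30C85.

*Keywords:* quantile density function, selected order statistics, minimax lower bound, sequential design, theta function.

## 1. Introduction

The standard error of a sample quantile is governed by $q(p)=1/f(F^{-1}(p))$. Siddiqui (1960) estimated this quantity from two order statistics, and Bloch and Gastwirth (1968) showed that his estimator can reach mean square error $O(n^{-4/5})$. For $F$ with $k$ continuous derivatives, Babu (1986) obtained the order $n^{-2(k-1)/(2k-1)}$. His estimator combines about $n^{1-1/(2k-1)}\log n$ order statistics, all of rank at least $np$, and he stressed that it needs no preliminary stage of estimation.

This raises three questions. How many order statistics does a given accuracy require? What is lost by looking on one side of $p$ only? Can several stages do better than one? We answer them for analytic quantile functions, where smoothness does not cap the exponent of $n$.

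Babu's rate turns out to be exactly the best rate obtainable from $k$ order statistics of rank at least $np$. With unrestricted ranks, of the order of $\log n$ order statistics are necessary and sufficient for the rate of the whole sample. If $c\log n$ are used, the efficiency is the square of a theta function of $c$. With the whole sample available, discarding the ranks below $np$ multiplies the risk asymptotically by $\frac12\log n$. Sequential choice of ranks improves neither these rates nor these constants.

Later estimators, such as those of Falk (1986), Welsh (1988) and Jacobsen and Neumeyer (2026), also use all the order statistics in a window. The lower bounds of Stone (1980) concern the whole sample. So does the exact risk, of order $(\log n)/n$, found by Golubev and Levit (1996) for analytic densities; the case $d=1$, $m=n$ of Theorem 2 is its counterpart here. Optimal selection of a few order statistics is classical in parametric models (Ogawa, 1951; Eubank, 1981). Osipenko and Stesin (1993) optimize the two-point differentiation of analytic functions under bounded deterministic errors. For linear problems with Gaussian noise, sequential design is known to be often of little help (Plaskota, 1996). We know of no earlier determination of the minimax risk as a function of $m$ and $n$ in the present problem.

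To motivate the answer, note that a combination of $m$ sample quantiles is a formula for differentiating $F^{-1}$ numerically. The Cauchy transform of its error is a rational function with about $m$ real poles. If the bias is small, this function is small on the boundary of the disc of analyticity. The Lemma at the end of the paper shows that it must then remain small quite near the real axis, wherever the poles lie. So the formula also differentiates rapidly oscillating functions correctly, and this forces its variance to be large.

## 2. Preliminaries

Fix $0<p<1$, $0<r<\min(p,1-p)$ and $M>1$. Write $Q=F^{-1}$ and $q=Q'$. Let $\mathcal F$ be the class of distribution functions for which $Q$ extends analytically from $(p-r,p+r)$ to the disc $|u-p|<r$, with $q(p)>0$ and

$$|q(u)|\le Mq(p)\quad(|u-p|<r),\qquad E(X_1-Q(p))^2\le M^2q(p)^2 .$$

Any $F$ with finite variance, and with a density positive and analytic at $Q(p)$, belongs to such a class.

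Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an independent sample from $F$. An *$m$-point procedure* inspects at most $m$ of them, one after another. Each rank may depend on the values already seen and on an independent random variable. The estimator $\hat q$ is a function of the same information. We put $d=1$ if all ranks are permitted, and $d=2$ if only ranks at least $np$ are permitted. Define

$$R_d(m,n)=\inf\ \sup_{F\in\mathcal F}E(\hat q/q(p)-1)^2,$$

where the infimum is over $m$-point procedures. Put

$$I_1=[-1,1],\qquad I_2=[0,1],\qquad V_1(T)=T/\pi,\qquad V_2(T)=T^2/4 .$$

Thus $I_d$ is the image of $[-1,1]$ under $z\mapsto z^d$.

A *rule* is a functional $LG=\sum w_jG(t_j)$ with nodes $t_j\in I_d$ and $\sum w_j=0$. Equivalently, $LG=\int KG'$ with kernel $K(t)=\sum_{t_j>t}w_j$. A rule gives the estimator

$$D_L=r^{-1}\sum w_jX_{(\lceil n(p+rt_j)\rceil)}.\tag{1}$$

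Let $e(L)$ be the supremum of $|LG-G'(0)|$ over $G$ analytic in the unit disc with $G(0)=0$ and $|G'|\le1$.

For $c>0$ let

$$\vartheta(c)=\sum_{j=-\infty}^{\infty}(-1)^je^{-\pi^2cj^2},\qquad \vartheta(\infty)=1 .$$

This function increases strictly from 0 to 1.

We recall some facts about elliptic functions (Akhiezer, 1990). Let $0<h<1$, and let $\mathbf K,\mathbf K'$ be the complete elliptic integrals for the modulus $h^2$. The inverse $W(z)$ of $z=h\,\mathrm{sn}\,W$ maps the upper half plane conformally onto the rectangle $|\operatorname{Re}W|<\mathbf K$, $0<\operatorname{Im}W<\mathbf K'$. It takes $[-h,h]$ to the base and the upper half of the unit disc to the lower half of the rectangle. The number $\lambda=\pi\mathbf K'/(4\mathbf K)$ runs once through $(0,\infty)$, and we use it as the parameter in place of $h$.

Put $\Omega_\lambda=2\operatorname{Im}W/\mathbf K'$ in the upper half disc, and $\Omega_\lambda(\bar z)=\Omega_\lambda(z)$. This function is 0 on $[-h,h]$, is 1 on the unit circle, and is harmonic in between. Its flux is $8\mathbf K/\mathbf K'=2\pi/\lambda$. Hence, with $\gamma_t(z)=(z-t)/(1-tz)$,

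$$\lambda(1-\Omega_\lambda(z))=-\int\log|\gamma_t(z)|\,d\mu_\lambda(t)\tag{2}$$

for a probability measure $\mu_\lambda$ on $[-h,h]$, the Green equilibrium measure. As $z\to0$,

$$\Omega_\lambda(z)=(\tau(\lambda)+o(1))|\operatorname{Im}z|,\qquad \tau(\lambda)=\frac2{h\mathbf K'}=\frac4\pi\,\vartheta\Big(\frac1{2\lambda}\Big)^{-2}.\tag{3}$$

The last equality follows from the identities $\mathbf K'=\frac\pi2\theta_3(x)^2$, $h=\theta_4(x)/\theta_3(x)$ and $\theta_3(x)\theta_4(x)=\theta_4(x^2)^2$, at the nome $x=e^{-\pi\mathbf K/\mathbf K'}$.

We write $a\ll b$ for $|a|\le Cb$, and $a\asymp b$ if $a\ll b\ll a$. Constants may depend on $p,r,M$ and on auxiliary parameters that have been fixed. They never depend on $n$, $m$, $F$ or the nodes.

## 3. Results

**Theorem 1.** *Let $d\in\{1,2\}$ and $s=m+1-d$. For all large $n$, uniformly in $2\le m\le n$,*

$$R_d(m,n)\asymp\{\min(m,\log n)\}^d\,n^{-2s/(2s+1)} .$$

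*This order is attained by estimators of the form* (1).

**Theorem 2.** *Let $m\le n$ and $m/\log n\to c\in(0,\infty]$. Then*

$$R_1(m,n)\sim\frac{2\log n}{\pi^2rn\,\vartheta(c)^2},\qquad R_2(m,n)\sim\frac{(\log n)^2}{\pi^2rn\,\vartheta(2c)^4}.$$

*Both risks are attained asymptotically by estimators of the form* (1).

**Remark 1.** The efficiency $R_d(n,n)/R_d(m,n)$ tends to $\vartheta(dc)^{2d}$. It tends to 1 if and only if $m/\log n\to\infty$. For $d=1$ and $c=\frac14,\frac12,1$, the limits are about $0.690$, $0.971$ and $0.9998$. These are limits on the scale of $\log n$, and we make no claim about moderate samples. The constant for $m=o(\log n)$ is not determined here.

**Remark 2.** For fixed $k\ge2$, Theorem 1 gives $R_2(k,n)\asymp n^{-2(k-1)/(2k-1)}$, which is Babu's rate. The $k$-point estimator constructed below has this rate under his assumptions too: $F$ has $k$ continuous derivatives near $Q(p)$, $f(Q(p))>0$ and $EX_1^2<\infty$. Indeed, its rule is exact for polynomials of degree $k-1$, and apart from the bias term P1 below uses only two derivatives of $Q$.

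The proofs rest on four estimates.

**P1.** *Fix $b<1$. For rules with nodes in $[-b,b]$, uniformly in $F\in\mathcal F$,*

$$\{E(D_L/q(p)-1)^2\}^{1/2}\le\frac{\|K\|_2}{\sqrt{rn}}+O\Big(e(L)+\frac{\|tK\|_2+\|K\|_1}{\sqrt n}+\frac1n\sum|w_j|\Big).$$

To see this, take $Q(p)=0$ and $q(p)=1$, and put $G(t)=Q(p+rt)/r$ and $u_j=p+rt_j$. Write the order statistics in (1) as $Q(U_j)$, where the $U_j$ are uniform order statistics. The moment condition gives $|Q(u)|\ll\{u(1-u)\}^{-1/2}$. So, for all $0<u<1$,

$$Q(u)-Q(u_j)-q(u_j)(u-u_j)\ll(u-u_j)^2\{u(1-u)\}^{-1/2}.$$

By the moments of the beta distribution, this remainder at $u=U_j$ has $L^2$ norm $O(1/n)$. Also $EU_j=u_j+O(1/n)$ and $n\operatorname{cov}(U_i,U_j)=\min(u_i,u_j)-u_iu_j+O(1/n)$. The linear term $r^{-1}\sum w_jq(u_j)U_j$ therefore has variance at most

$$\frac1{r^2n}\int_0^1\tilde K\Big(\frac{u-p}r\Big)^2du+O\Big(n^{-2}\big(\textstyle\sum|w_j|\big)^2\Big),\qquad \tilde K(t)=\sum_{t_j>t}w_jG'(t_j).$$

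Now $\tilde K(t)=K(t)G'(t)+\int_t^1KG''=K(t)+O(|tK(t)|+\|K\|_1)$. Since $|LG-1|\le Me(L)$, P1 follows.

**P2.** For $T\ge1$ put $V=V_d(T)$. With $J_j$ denoting the Bessel functions, define the entire function

$$\phi(t)=\int_0^t\frac{\sin Tx}{Tx}\,dx\quad(d=1),\qquad \phi(t)=\frac{1-J_0(T\sqrt t)}V\quad(d=2).$$

*Then $\phi(0)=0$, $\phi'(0)=1$ and $|\phi(z^d)|\le|z|^de^{T|\operatorname{Im}z|}$. On the real line if $d=1$, and on $[0,\infty)$ if $d=2$,*

$$|\phi|\le\frac2V,\qquad\int\phi'^2=\frac1V,\qquad\frac{|\phi^{(j+1)}|}{(j+1)!}\le\frac{(\pi V)^j}{(j!)^d}\quad(j\ge0).\tag{4}$$

For $d=1$, use $\phi'(t)=\int_0^1\cos(Ttx)\,dx$. For $d=2$, use

$$\phi^{(j+1)}(t)=(-V)^j(Vt)^{-(j+1)/2}J_{j+1}(2\sqrt{Vt}),$$

together with the standard facts $|J_j(z)|\le|z/2|^je^{|\operatorname{Im}z|}/j!$ and $\int_0^\infty J_1(x)^2x^{-1}dx=\frac12$.

**P3.** Let $F$ have a positive density on its support $[0,1]$, and let a non-randomized procedure select $m$ distinct ranks. Sort the observed values as $x_1<\dots<x_m$. Give $x_0=0$ and $x_{m+1}=1$ the ranks $0$ and $n+1$. Let $N_i$ be the difference of the ranks of $x_{i+1}$ and $x_i$, and put $\Delta_iF=F(x_{i+1})-F(x_i)$.

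Whether a given sequence of ranks is selected is determined by the order statistics with those ranks. So the likelihood is the same as for fixed ranks, and is proportional to

$$\prod_{i=0}^m(\Delta_iF)^{N_i-1}\prod_{i=1}^mf(x_i).\tag{5}$$

*For each $\epsilon>0$ there is a constant $C_\epsilon$, the same for all procedures, such that*

$$E\sum_i\{N_i-(1+\epsilon)(n+1)\Delta_iF\}_+\le C_\epsilon m.\tag{6}$$

Indeed, let $\eta(x)=x-1-\log x$ and

$$Z=\sum N_i\,\eta\Big(\frac{(n+1)\Delta_iF}{N_i}\Big)=\sum N_i\log\frac{N_i}{(n+1)\Delta_iF}.$$

Before the first selection $Z=0$. Each selection splits a rank difference $N$ into $N'+N''$, and splits the corresponding probability in the proportions $Y$ and $1-Y$. Given the past, $Y$ is $\mathrm{Beta}(N',N'')$. So the conditional mean increase of $Z$ is

$$\delta(N')+\delta(N'')-\delta(N),\qquad\text{where }\delta(x)=x\{\log x-\Gamma'(x)/\Gamma(x)\}\in(0,1).$$

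Thus $EZ\le2m$. Now (6) follows from $\{1-(1+\epsilon)x\}_+\le\eta(x)/\eta(1/(1+\epsilon))$.

**P4.** Let $\mathcal P$ be the space of real polynomials $g=\sum a_jt^j$ of degree at most $n+1$, with norm $\|g\|^2=\sum(j+1)^8a_j^2$. Then $g,g',g''\ll\|g\|$ on $[-1,1]$. Put $\chi(t)=1-t^2$. For a finite set $S\subset(-1,1)$ define

$$\mathcal E_S(g)=\sum\frac{(\Delta(\chi g))^2}{\Delta t},$$

where the increments are over the intervals into which $S$ divides $[-1,1]$, and $\chi g$ is taken to be 0 at $\pm1$. This form depends only on the values of $g$ on $S$, and it increases with $S$. If $S\subset I_d$, the Cauchy–Schwarz inequality and (4) give

$$\mathcal E_S(\phi)\le\int_{I_d}((\chi\phi)')^2\le\frac{1+O(V^{-1/2})}V.\tag{7}$$

(For $d=2$, replace $\phi$ by 0 on $[-1,0]$.)

*Let $V\to\infty$, $V\le n$, $A\ge1$ and $m=o(n)$. Suppose that for every set $S$ of $m$ points in $I_d\cap(-1,1)$, some $g\in\mathcal P$ satisfies*

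$$g'(0)=1,\qquad\mathcal Q_S(g):=\mathcal E_S(g)+Ag(0)^2+Amn^{-1}\|g\|^2\le1/V.\tag{8}$$

*Then $R_d(m,n)\gg V/n$. If also $A\to\infty$, then $R_d(m,n)\ge(1-o(1))V/(rn)$. The last bound holds for $R_d(n,n)$ if, in place of* (8), *a single $g\in\mathcal P$ satisfies*

$$g(0)=0,\quad g'(0)=1,\quad\int_{I_d}g'^2\le\frac1V,\quad\sup_{I_d}|g|\ll\frac1V,\quad\|g\|^2=o(n/V).\tag{9}$$

We use the van Trees argument (Gill and Levit, 1995), differentiating in a direction that depends on the data. For related weighted bounds see Bobrovsky, Mayer-Wolf and Zakai (1987).

Fix $r<r_1<\min(p,1-p)$ and a small $\epsilon>0$. Put $\alpha=n^{-1/2}V^{1/4}$ and $t=t(x)=(x-p+\alpha)/r_1$. For $g\in\mathcal P$, let $g^*(x)=r_1\chi(t)g(t)$ if $|t|\le1$, and $g^*(x)=0$ otherwise. On $[0,1]$ define

$$F_\theta(x)=x+g_\theta^*(x),\qquad g_\theta(t)=\epsilon\Big(n^{-1/2}\theta_0+\sum_{j=1}^{n+1}j^{-3}\theta_jt^j\Big).$$

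Let the $\theta_j$ be independent, with density proportional to $(1-\theta_j^2)_+^3$.

On the complex disc $|t|\le1$ we have $F_\theta=x+O(\epsilon)$ and $f_\theta=F_\theta'=1+O(\epsilon)$. So $F_\theta$ is univalent there, and by Rouché's theorem its image contains $|u-p|<r$. Hence $F_\theta\in\mathcal F$ for small $\epsilon$ and large $n$. Since $F_\theta(p-\alpha)=p-\alpha+O(n^{-1/2})$, the $p$th quantile $\xi$ of $F_\theta$ satisfies $t(\xi)\ll\alpha$. Put $\psi(\theta)=1/f_\theta(\xi)=1+O(\epsilon)$.

To bound the Bayes risk, we may assume that the procedure is non-randomized and selects exactly $m$ distinct ranks. If $d=1$, call every outcome good. If $d=2$, call an outcome good when all $t(x_i)\ge0$. Since $n\alpha^2\to\infty$, Chebyshev's inequality shows that the outcome is good with probability $1-o(1)$, uniformly in $\theta$.

For a good outcome, let $S$ consist of those $t(x_i)$ that lie in $(-1,1)$, and let $g$ minimize $\mathcal Q_S$ subject to $g'(0)=1$. This $g$ is a measurable function of the data and satisfies (8). For other outcomes put $g=0$. Define the vector $v$ by $g_v=g$, and let $\partial=v\cdot\nabla_\theta$. Then $\partial F_\theta=g^*$.

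Let $\Pi$ be the joint density of $\theta$ and the data. For fixed data $v$ is constant, and $\Pi$ is a compactly supported $C^2$ function of $\theta$. Therefore

$$\int(\hat q-\psi)\,\partial\Pi\,d\theta=\int(\partial\psi)\,\Pi\,d\theta,\qquad\int\partial^2\Pi\,d\theta=0 .$$

Integrating over the data and using the Cauchy–Schwarz inequality, we obtain

$$E(\hat q-\psi)^2\ge\frac{(E\,\partial\psi)^2}{E(-\partial^2\log\Pi)}.\tag{10}$$

By (8), $g(0)^2\le1/(AV)$ and $\|g\|^2\le n/(AmV)$. In particular $\alpha\|g\|\le V^{-1/4}$. So, for good outcomes,

$$\partial\psi=-\frac{(g^*)'(\xi)}{f_\theta(\xi)^2}+\frac{f_\theta'(\xi)g^*(\xi)}{f_\theta(\xi)^3}=-1+O(\epsilon)+o(1).$$

Next, $|v_0|=n^{1/2}|g(0)|/\epsilon$, and $|v_j|\le\|g\|/(\epsilon j)$ for $j\ge1$. Hence the prior contributes at most $C_\epsilon n/(AV)$ to the denominator of (10). By (5), the likelihood contributes the mean of

$$\sum_i(N_i-1)\Big(\frac{\Delta_ig^*}{\Delta_iF_\theta}\Big)^2+\sum_i\Big(\frac{(g^*)'(x_i)}{f_\theta(x_i)}\Big)^2.\tag{11}$$

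Each of the squares here is $O(\|g\|^2)$. Also $\sum(\Delta_ig^*)^2/\Delta_iF_\theta\le(1+O(\epsilon))r_1\mathcal E_S(g)$, because adding the division points $t=\pm1$ can only increase this sum. So by (6) the mean of (11) is at most $(1+O(\epsilon))r_1n/V+C_\epsilon n/(AV)$. Thus

$$R_d(m,n)\ge(1-O(\epsilon)-o(1))\,\frac{V}{n(r_1+C_\epsilon/A)} .$$

This proves the first assertion. For the second, let $n\to\infty$, then $\epsilon\to0$, then $r_1\to r$.

Under (9), let all permitted order statistics be observed, and use the given $g$ for all good outcomes. The numerator of (10) is estimated as before, and the prior contributes $o(n/V)$. The second sum in (11) has mean at most

$$(1+O(\epsilon))\,r_1n\int_{I_d}((\chi g)')^2\le(1+O(\epsilon)+o(1))\,r_1n/V .$$

The first sum vanishes if $d=1$. If $d=2$, it reduces to the term $i=0$, which is $O(n/V^2)$. This establishes P4.

**Proof of Theorem 1.** It suffices to treat $m\le c_0\log n$ for some fixed $c_0>0$. The remaining range follows by monotonicity in $m$ from Theorem 2, whose proof does not use Theorem 1.

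*Upper bound.* Put $a=\frac14n^{-1/(2s+1)}$. We give rules with $m$ nodes in $[-2a,2a]$, exact for polynomials of degree $s$, such that

$$\|K\|_2^2+\sum|w_j|\ll m^d/a.\tag{12}$$

Expanding $G'$ in its Taylor series then gives $e(L)\ll\|K\|_1(2a)^s\ll m^{d/2}(2a)^s$, and P1 yields the required bound.

For $d=1$, let $y_1,\dots,y_m$ be the zeros of $\omega(y)=\cos(m\arccos y)$. Let $y_0=\cos(\lfloor m/2\rfloor\pi/m)$, so that $\omega'(y_0)=0$. Take

$$t_j=a(y_j-y_0),\qquad w_j=-\frac{\omega(y_0)}{a\,\omega'(y_j)(y_j-y_0)^2}.$$

The rule is exact because the residues of $P(y)/\{(y-y_0)^2\omega(y)\}$ sum to zero when $\deg P\le m$. We have $|\omega'(y_j)|\ge m$, and the $i$th zero on either side of $y_0$ is at distance $\gg i/m$ from it. As $\|K\|_2\le\sum|w_j||t_j|^{1/2}$, (12) follows.

For $d=2$, differentiate at 0 the interpolating polynomial for the nodes $t_j=a\sin^2(j\pi/(2s))$, $0\le j\le s$. The weights are $w_j=2(-1)^{j-1}/t_j$ for $0<j<s$, and $w_s=(-1)^{s-1}/t_s$. They alternate in sign and decrease in size. So $|K(t)|\le2/\max(t,t_1)$, and (12) follows again.

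*Lower bound.* Put $\Lambda=\kappa n^{1/(2s+1)}$ and $V=m^d\Lambda$, where $\kappa$ is a small absolute constant. Choose $c_0$ so small that $\Lambda\ge1$. Note that $V\gg\log n$. Let $\phi$ be the function of P2 for this $V$. Given $S=\{t_1,\dots,t_m\}$, we find $g\in\mathcal P$ with

$$g'(0)=1,\qquad\mathcal E_S(g)+g(0)^2\ll1/V,\qquad\|g\|\le(C\Lambda)^s,\tag{13}$$

where $C$ is an absolute constant. Then $Vmn^{-1}\|g\|^2\le m^{d+1}C^{2s}\kappa^{2s+1}\le1$ for small $\kappa$. So P4, with $A=1$ and a constant multiple of $V$, completes the proof.

Let $g_0$ interpolate $\phi$ at the $s+2$ points $0,0,t_1,\dots,t_m$ if $d=1$, and $0,t_1,\dots,t_m$ if $d=2$. Repeated points are understood in Hermite's sense. A monic polynomial of degree $j$ with zeros in $[-1,1]$ has norm at most $32^j$. So Newton's formula and (4) give

$$\|g_0\|\le32^{s+1}\sum_{j\le s}\frac{(\pi V)^j}{(j!)^d}\le32^{s+1}(\pi\Lambda)^se^{dm}\le(C\Lambda)^s .$$

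If $g_0'(0)\ge\frac12$, then $g=g_0/g_0'(0)$ satisfies (13), by (7). This always happens when $d=1$.

Otherwise $d=2$ and $s=m-1$. With $\omega(t)=\prod(t-t_j)$, the remainder formula for interpolation gives

$$\tfrac12\le|\omega(0)|\,\big|\phi[0,0,t_1,\dots,t_m]\big|\le|\omega(0)|(\pi e^2\Lambda)^m .$$

In particular all $t_j>0$. Let $\sigma=|\omega(0)/\omega'(0)|=1/\sum t_j^{-1}$. The inequality between the harmonic and geometric means gives $m\sigma\le|\omega(0)|^{1/m}$.

If $\sigma\le V^{-1/2}$, take $g=\omega/\omega'(0)$. Then $g(0)^2\le1/V$ and $\|g\|\le32^m|\omega(0)|^{-s/m}$. If $\sigma>V^{-1/2}$, then $|\omega(0)|\ge\Lambda^{-m/2}\ge\Lambda^{-s}$, and we take $g=t\,\omega/\omega(0)$. In both cases $\mathcal E_S(g)=0$ and (13) holds. $\square$

**Proof of Theorem 2.** Put $T_c=(2/\pi)\vartheta(dc)^{-2}\log n$. We must show that $rnR_d(m,n)\sim V_d(T_c)$. For $c<\infty$ put $\lambda_c=1/(2dc)$, so that $T_c=\frac12\tau(\lambda_c)\log n$ by (3). Fix $0<\kappa<1$; it tends to 1 at the end of each part.

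*Lower bound for $c<\infty$.* Take $T=\kappa T_c$, $V=V_d(T)$, $A=\log n$, and $\phi$ as in P2. Let $g\in\mathcal P$ minimize $\mathcal Q_S$ subject to $g'(0)=1$, and let $\mu$ be the minimum. By P4 it suffices to prove $\mu\le(1+o(1))/V$ uniformly in $S$. We may assume $\mu\ge1/V$.

Let $\mathcal B$ be the bilinear form with $\mathcal B(u,u)=\mathcal E_S(u)+Au(0)^2$, and define

$$\mathcal Mu=\mu^{-1}\mathcal B(g,u)-u'(0).$$

By the Cauchy–Schwarz inequality,

$$|\mathcal Mu+u'(0)|\le\{\mathcal B(u,u)/\mu\}^{1/2}.\tag{14}$$

In view of (7) and (14), it is enough to show that $\mathcal M\phi\to0$.

The minimality of $g$ means that $\mathcal Q_S(g,u)=\mu u'(0)$ for all $u\in\mathcal P$. Hence, for such $u$,

$$|\mathcal Mu|=\frac{Am}{n\mu}|\langle g,u\rangle|\le\Big(\frac{Am}{n\mu}\Big)^{1/2}\|u\|\le n^{-1/2+o(1)}\|u\|.\tag{15}$$

By (3) and the continuity of $\tau$, we can fix $\lambda<\lambda_c$, $b>1$ and $0<y<1$ such that

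$$dc\lambda\,\Omega_\lambda(iy)>\tfrac12\kappa\tau(\lambda_c)\,by.\tag{16}$$

Let $\rho(z)$ be the result of applying $\mathcal M$ to $t\mapsto((bz)^d-t)^{-1}$. This is a real rational function with at most $N=d(m+2)$ poles, counted with multiplicity. They lie in the set $S'=\{z:(bz)^d\in S\cup\{0\}\}$, which is contained in $(-1,1)$.

For $|z|\ge1$ we have $\rho(z)=\sum_j\mathcal M(t^j)(bz)^{-d(j+1)}$. Apply (15) for $j\le n+1$. For larger $j$, (14) gives $\mathcal M(t^j)\ll V^{1/2}j$. So, for large $n$,

$$|\rho(z)|\le n^{-1/2+o(1)}\le e^{-N\lambda}\qquad(|z|\ge1).\tag{17}$$

For $x\in[-1,1]$ at distance $\delta(x)$ from $S'$, (14) gives $\rho(x)\ll(AV)^{1/2}(1+1/\delta(x))^{2d}$. Since $S'$ has at most $N$ points,

$$\int_{-1}^1\log^+\frac1{\delta(x)}\,dx\le\int_0^\infty2\min(1,Ne^{-w})\,dw=2+2\log N .$$

Thus $\int_{-1}^1\log^+|\rho|\ll\log\log n$. The Lemma below and (17) now show that

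$$\log|\rho|\le-N\lambda\,\Omega_\lambda(iy)+O(\log\log n)$$

on the boundary of the rectangle with vertices $\pm1\pm iy$. By the residue theorem on this rectangle, and by P2,

$$\mathcal M\phi=\frac{b^d}{2\pi i}\oint\rho(z)\,\phi((bz)^d)\,z^{d-1}dz\ll\exp\{Tby-N\lambda\,\Omega_\lambda(iy)+O(\log\log n)\}.$$

This tends to zero by (16).

*Lower bound for $c=\infty$.* It suffices to take $m=n$. Let $T=\kappa T_\infty$ and $V=V_d(T)$, and fix $1<b<1/\kappa$. The function

$$\Theta(t)=\{b\operatorname{artanh}(t^{1/d}/b)\}^d$$

is analytic for $|t|<b^d$, with $\Theta(0)=0$ and $\Theta'(0)=1$. In the unit disc $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. So P2 gives $\phi(\Theta(t))\ll n^{\kappa b/2}$ for $|t|\le b^{d/2}$.

Let $g$ be the Taylor polynomial of $\phi\circ\Theta$ of degree $n+1$. Then $\|g\|^2\ll n^{\kappa b}=o(n/V)$, and $g-\phi\circ\Theta$ is exponentially small in $C^1[-1,1]$. The probability densities $V\phi'^2$ concentrate at 0, so a change of variable gives $V\int_{I_d}g'^2\to1$. Thus (9) holds with $(1-o(1))V$ in place of $V$, and P4 applies.

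*Upper bound.* By monotonicity in $m$ we may assume $c<\infty$. Fix $\lambda>\lambda_c$, and let $h$ correspond to $\lambda$. Most of the nodes will serve to control the bias, and $o(m)$ further nodes near 0 will control the variance.

Put $I_*=h^dI_d$ and $\tilde\Omega(t)=\Omega_\lambda(t^{1/d})$. By (2), $d\lambda(1-\tilde\Omega)$ is the Green potential of the image of $\mu_\lambda$ under $z\mapsto z^d$. This image is therefore the Green equilibrium measure of $I_*$, and $d\lambda$ is the least Green energy of a probability measure on $I_*$.

Let $N=m-\lceil m^{4/5}\rceil$. Choose hyperbolic Fekete points (Tsuji, 1959), that is, points $t_1,\dots,t_N\in I_*$ maximizing $\prod_{i\ne j}|\gamma_{t_i}(t_j)|$. Put $B=\prod\gamma_{t_j}$ and $B_j=B/\gamma_{t_j}$. Then

$$|B_j(t_j)|=\max_{I_*}|B_j|\ge e^{-md\lambda},\tag{18}$$

where the inequality comes from integrating $\log|B_j|$ against the equilibrium measure.

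Every weak limit of the empirical measures of the $t_j$ has energy at least $d\lambda$. Truncating the kernel, we get $\liminf N^{-2}\sum_j\log(1/|B_j(t_j)|)\ge d\lambda$. Consequently

$$\max_{I_*}|B|\le\min_j|B_j(t_j)|\le e^{-(d\lambda+o(1))m}.$$

As $dc\lambda>\frac12$, the two-constants theorem gives an $\epsilon>0$ such that

$$|B|\le n^{-1/2-\epsilon}\quad\text{on a fixed disc about }0.\tag{19}$$

The same theorem and (18) bound the interpolation functions in the unit disc:

$$H_j(t)=\frac{B(t)}{B'(t_j)(t-t_j)}=\frac{B_j(t)}{B_j(t_j)}\,\frac{1-t_j^2}{1-t_jt},\qquad|H_j(t)|\le2e^{md\lambda\tilde\Omega(t)}.\tag{20}$$

Next put $T=md\lambda\tau(\lambda)$, $l=\lfloor m^{1/4}\rfloor$, $a=\kappa dl/T$ and $I_0=a^dI_d$. Note that $a\to0$. Fix $\sigma>0$ with $\kappa\sinh\sigma<\sigma$. On the ellipse with foci $\pm a$ and minor semi-axis $a\sinh\sigma$, (3) and (20) give

$$|H_j(z^d)|\le2\exp\{(\kappa+o(1))\,dl\sinh\sigma\}.$$

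The Chebyshev coefficient of degree $\nu$ of $H_j(z^d)$ on $[-a,a]$ is at most $2e^{-\nu\sigma}$ times this bound. For $d=2$ only even degrees occur. Truncate the series at degree $dl$, and apply Markov's inequality in $t=z^d$ to each remaining term. It follows that, for some $\epsilon'>0$,

$$H_j'\text{ is within }O(e^{-\epsilon'l})\text{ of a polynomial of degree }<l\text{ on }I_0.\tag{21}$$

Divide $I_0$ into $l^3$ equal cells. For a polynomial $u$ of degree $<l$, let $\bar u$ be the step function of its cell averages. The $L^2$ Markov inequality (Hille, Szegő and Tamarkin, 1937) states that $\|u'\|_2\ll l^2|I_0|^{-1}\|u\|_2$ on $I_0$. It gives $\|u-\bar u\|_2\ll\|u\|_2/l$. So the functional $\bar u\mapsto u(0)$ is represented by a step function $K_0$ on these cells. This function satisfies $\int K_0u=u(0)$ for all such $u$, and

$$\|K_0\|_2^2\sim\sup_u\frac{u(0)^2}{\|u\|_2^2}\sim\begin{cases}l/(\pi a),&d=1,\\ l^2/a^2,&d=2.\end{cases}$$

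Here the supremum is computed from the values of the Legendre polynomials at the midpoint or the endpoint. In both cases $\|K_0\|_2^2\sim V_d(T/\kappa)$.

Write $\mathcal M_0G=G'(0)-\int K_0G'$, and define the rule

$$LG=\int K_0G'+\sum_{j=1}^N(\mathcal M_0H_j)\{G(t_j)-G(0)\}.$$

For large $n$ it has at most $N+l^3+2\le m$ nodes, all in $I_*$. By (21), $\mathcal M_0H_j$ tends to zero faster than any power of $m$, uniformly in $j$. So the kernel $K$ of $L$ satisfies

$$\|K\|_2^2\sim V_d(T/\kappa),\qquad\|tK\|_2+\|K\|_1=o(\|K\|_2),$$

and $\sum|w_j|$ is bounded by a power of $m$.

If $G(0)=0$ and $|G'|\le1$, Hermite's formula gives $G-\sum G(t_j)H_j=B\tilde G$, where

$$\tilde G(t)=\frac1{2\pi i}\oint_{|z|=1}\frac{G(z)\,dz}{B(z)(z-t)},\qquad|\tilde G(t)|\le\frac1{1-|t|}.$$

Thus $G'(0)-LG=\mathcal M_0(B\tilde G)$. By (19) and Cauchy's estimate, $e(L)=o(n^{-1/2})$. By P1, the maximal risk of $D_L$ is at most $(1+o(1))V_d(T/\kappa)/(rn)$. Letting $\lambda\downarrow\lambda_c$ and $\kappa\uparrow1$ sufficiently slowly finishes the proof. $\square$

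It remains to prove the inequality for rational functions. Its second step is a disc analogue of an inequality of Deift and Simon (1983) for Lyapunov exponents.

**Lemma.** *Let $\lambda>0$ and $N\ge1$. Let $\rho$ be a rational function with at most $N$ poles in the closed unit disc, counted with multiplicity and all in $(-1,1)$. Suppose $|\rho|\le e^{-N\lambda}$ on the unit circle. Then, for $|z|<1$ and $y=\operatorname{Im}z>0$,*

$$\log|\rho(z)|\le-N\lambda\,\Omega_\lambda(iy)+\frac1{\pi y}\int_{-1}^1\log^+|\rho(x)|\,dx .$$

**Proof.** Let $U=-\sum\log|\gamma_t|$, the sum being over the poles $t$ in the disc. The maximum principle gives $\log|\rho|\le U-N\lambda$ there. Let $u$ equal $\min(U,N\lambda)$ on the circle and on $[-1,1]$, and be harmonic in the two open half discs. Then $u$ is continuous and superharmonic in the disc, and $0\le u\le\min(U,N\lambda)$.

On the upper semicircle $\log|\rho|\le u-N\lambda$. On the diameter $\log|\rho|\le u-N\lambda+\log^+|\rho|$. The function $\log|\rho|$ is subharmonic in the upper half disc and has only logarithmic singularities on the boundary, so it is majorized by its Poisson integral. On the diameter, harmonic measure at $z$ is dominated by that of the half plane, whose density is at most $1/(\pi y)$. So it suffices to prove

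$$u(z)\le N\lambda(1-\Omega_\lambda(iy)).\tag{22}$$

By the Riesz theorem, $u=-\int\log|\gamma_t|\,d\nu(t)$ for a measure $\nu$ on $(-1,1)$. We may assume $\nu\ne0$. Averaging $u\le U$ over the circle $|z|=R$ gives $\nu([-R,R])\le N$ for every $R<1$. So $\nu$ has mass at most $N$.

Each $\gamma_t$ preserves the upper half plane. There we define

$$\Psi(z)=N^{-1}\int\log\gamma_t(z)\,d\nu(t).$$

We have $0<\operatorname{Im}\Psi<\pi$. Further, $\operatorname{Re}\Psi=-u/N$ in the half disc, and $\operatorname{Re}\Psi(1/\bar z)=-\operatorname{Re}\Psi(z)$. So $\Psi$ maps the half plane into the rectangle $|\operatorname{Re}\Psi|<\lambda$, $0<\operatorname{Im}\Psi<\pi$. The function

$$\Psi_0=-\lambda+i\pi/2-2i\lambda W/\mathbf K'$$

maps the half plane conformally onto the same rectangle, and $\operatorname{Re}\Psi_0=-\lambda(1-\Omega_\lambda)$ in the half disc. Hence $\Phi=\Psi_0^{-1}\circ\Psi$ is an analytic self-map of the half plane. It takes the half disc and the semicircle into themselves, and

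$$u(z)=N\lambda\{1-\Omega_\lambda(\Phi(z))\}.\tag{23}$$

The coordinate $\zeta=\operatorname{artanh}z$ takes the half plane to the strip $0<\operatorname{Im}\zeta<\pi/2$, and the semicircle to its middle line. By the Schwarz–Pick lemma, $\Phi$ does not increase the hyperbolic distance to this line. Therefore

$$\operatorname{Im}\operatorname{artanh}\Phi(z)\ge\operatorname{Im}\operatorname{artanh}z=\tfrac12\arctan\frac{2y}{1-|z|^2}\ge\arctan y.\tag{24}$$

Finally, $(dz/dW)^2=(h^2-z^2)(1-h^2z^2)$ gives

$$(dW/d\zeta)^{-2}=h^2-\tfrac14(1-h^2)^2\sinh^22\zeta .$$

For $\operatorname{Re}\zeta>0$ and $0<\operatorname{Im}\zeta<\pi/4$, the right side lies in the lower half plane. As $dW/d\zeta=1/h$ at 0, it follows that $dW/d\zeta$ lies in the first quadrant on this region. So $\Omega_\lambda$, which is even in $\operatorname{Re}\zeta$, increases with $|\operatorname{Re}\zeta|$ and with $\operatorname{Im}\zeta$. By (24), $\Omega_\lambda(\Phi(z))\ge\Omega_\lambda(iy)$. Together with (23) this proves (22). $\square$
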